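\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\dist}{\operatorname{dist}}

\title{Distributed Optimization Attains the Centralized Rate Exactly When
the Graph Is as Well Conditioned as the Objective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the communication graphs on which a decentralized algorithm can
converge as fast as centralized gradient descent. Suppose the local gradient
steps satisfy a one-point contraction property with factor
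$\rho=\frac{\kappa-1}{\kappa+1}$. On a fixed undirected graph, the rate $\rho$
is attainable with one round of communication per gradient evaluation if and
only if some weighted Laplacian of the graph has condition number at most
$\kappa$. Applied to multi-hop graphs, this criterion gives the exact minimum
number of rounds on every such graph. Sufficiency comes from a new algorithm
that communicates a single variable. Necessity holds against all algorithms,
including randomized ones with messages of unlimited size. On directed and
periodically time-varying graphs, the criterion is necessary but not
sufficient, and we characterize the optimal rate by a finite semidefinite
program.
\end{abstract}

\section{Introduction}

A group of $n\ge2$ agents wishes to solve
\begin{equation}\label{eq:problem}
\operatorname*{minimize}_{x\in\R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where only agent $i$ can evaluate $\nabla f_i$. In each \emph{iteration}, the
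agents exchange messages with their neighbors for $m$ rounds and then evaluate
one gradient each.

It is known that a finite $m$ can suffice to recover the exact worst-case rate
$\rho$ of centralized gradient descent. Let $\sigma$ be the spectral gap of the
gossip matrix, with the convention that a small gap means fast mixing.
\begin{itemize}
\item \citet{VSL} attain the rate $\rho$, even on directed and time-varying
graphs, when $\sigma^m\le\frac12(\sqrt{1+\rho}-\sqrt{1-\rho})$. The SVL
algorithm of \citet{SVL} also attains it when $\sigma$ is small.
\item On fixed undirected graphs, the bound of \citet[Corollary~16]{Xu}, whose
framework includes NIDS \citep{NIDS}, gives the rate $\rho$ with $m=1$ when
$\sigma<\rho^2/(2-\rho^2)$, after the weights are optimally rescaled.
\item \citet{Tian} prove that AugDGM attains the rate $\rho$ exactly when
$\sigma\le\rho/(2+\rho)$, and that DIGing never does.
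\end{itemize}
These conditions belong to particular algorithms. For instance, \citet{VSL}
describe their value of $m$ as minimal, but do not exclude a different
algorithm that communicates less. We ask what the graph itself permits:
\emph{given a graph, what is the smallest $m$ for which any algorithm at all
attains the centralized rate?}

\medskip\noindent\textbf{Main contributions.}
We answer this question under the contraction assumption of \citet{VSL}.
\begin{itemize}
\item[(1)] We give an algorithm that attains the rate $\rho$ with any symmetric
gossip matrix whose gap satisfies $\sigma\le\rho$. For every $\rho\in(0,1)$,
this range is strictly larger than each of the three above.
\item[(2)] We prove that this is optimal on \emph{every} fixed undirected graph.
Some algorithm attains the rate $\rho$ with $m$ rounds per iteration if and only
if the fastest linear averaging factor of \citet{FDLA}, computed for the
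$m$-hop graph, is at most $\rho$.
\item[(3)] On every periodic network, directed or not, we characterize the
attainable rates by a finite semidefinite program. We solve it in closed form
for vertex-transitive graphs of diameter at most $2m$.
\end{itemize}
The converse in (2) does not assume that the agents gossip. They may know the
whole network and forward everything they have seen. Even so, if they attain
the centralized rate, then the graph must carry a gossip matrix with gap at
most $\rho$.

The closest earlier lower bounds are of three kinds. \citet{Scaman} treat smooth
strongly convex functions, and their bounds hold up to constant factors on
specially chosen graphs. \citet[Proposition~8]{SVL} give the bound
$\max\{\rho,\sigma\}$ for linear time-invariant algorithms facing a worst-case
sequence of gossip matrices, and \citet{Zhang} use Nevanlinna--Pick
interpolation to analyze and synthesize algorithms in a frequency-domain class.
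Finally, for a single agent, \citet{LS} and \citet{GE} show that gradient
descent is optimal under one-point conditions. Our bound is exact, holds graph
by graph, and places no restriction on the form of the algorithm.

Section~\ref{sec:setup} describes the model, and Section~\ref{sec:main} presents
the algorithm and the theorems. Section~\ref{sec:app} applies them to standard
graphs, and Section~\ref{sec:conclusion} concludes. The proofs are in the
appendices.

\medskip\noindent\textbf{Notation.}
Agents are indexed by subscripts and iterations by superscripts. The vector of
ones is $\1\in\R^n$, and $\Pi:=\frac1n\1\1^\tp$. Norms are Euclidean or
spectral, and $\|z\|_P^2:=z^\tp Pz$. Throughout, $\gamma:=1-\rho^2$.

\section{Problem setup}\label{sec:setup}

\subsection{Objective function}

A stepsize $\alpha>0$ and a contraction factor $\rho\in(0,1)$ are fixed and
known to the agents. The following assumption is from \citet{VSL}.

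\begin{assumption}\label{as:f}
Each $f_i$ is continuously differentiable, and \eqref{eq:problem} has a
minimizer $x^\star$ such that
\begin{equation}\label{eq:contraction}
\|x-\alpha\nabla f_i(x)-c_i\|\le\rho\,\|x-x^\star\|,
\qquad c_i:=x^\star-\alpha\nabla f_i(x^\star),
\end{equation}
for all $x\in\R^d$ and all $i$.
\end{assumption}

The points $c_i$ have average $x^\star$. We measure the size of an instance by
$R:=\max_i\|c_i\|$, so $\|x^\star\|\le R$. We call
$\kappa:=\frac{1+\rho}{1-\rho}$ the condition number of the objective.
Functions that are $L$-smooth and $\mu$-strongly convex satisfy the assumption
with $\alpha=\frac2{L+\mu}$ and $\kappa=L/\mu$. Our lower bounds concern the
whole class in Assumption~\ref{as:f}, which also contains nonconvex functions.

\subsection{Communication network}

For $k\in\Z$, the graph $H^k$ has an edge $j\to i$ if what agent $j$ knows after
its evaluation in iteration $k-1$ can reach agent $i$ before its evaluation in
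iteration $k$. All self-loops are present. When the agents perform $m$ rounds on
a fixed graph $G$, each $H^k$ is the \emph{$m$-hop graph} $G^{[m]}$, which joins
agents at distance at most $m$.

\begin{assumption}\label{as:H}
The sequence $(H^k)$ has a period $T\ge1$, and the union of the graphs over one
period is strongly connected.
\end{assumption}

A \emph{slot} is a pair $a=(i,k)$ of an agent and an iteration. We write
$|a|:=k$ and $a+T:=(i,k+T)$. We write $(j,t)\prec(i,k)$ if $t<k$ and there is a
path from $j$ to $i$ whose successive edges lie in $H^{t+1},\dots,H^k$. This
relation is transitive. By Assumption~\ref{as:H}, we can fix $N\ge2$ such that
$b\prec a$ whenever $|a|-|b|\ge N$.

\begin{definition}[Optimal gap]
A \emph{gossip matrix} on a graph $H$ is a matrix $W\in\R^{n\times n}$ with
$W\1=W^\tp\1=\1$ and with $W_{ij}=0$ unless $j\to i$ or $j=i$. Negative entries
are allowed. Its \emph{spectral gap} is $\|W-\Pi\|$. The \emph{optimal gap}
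$\sigma^\star(H)$ is the minimum spectral gap of a gossip matrix on $H$.
\end{definition}

Computing $\sigma^\star$ is the fastest distributed linear averaging problem of
\citet{FDLA}, which is convex. If $H$ is undirected, replacing $W$ by
$\frac12(W+W^\tp)$ shows that there is a symmetric minimizer. If $H$ is also
connected, writing $W=I-\mathcal L$ and rescaling $\mathcal L$ gives
\begin{equation}\label{eq:chi}
\sigma^\star(H)=\frac{\chi(H)-1}{\chi(H)+1},
\qquad
\chi(H):=\min_{\mathcal L}\frac{\lambda_n(\mathcal L)}{\lambda_2(\mathcal L)}.
\end{equation}
The minimum is over positive semidefinite Laplacians of $H$ with real edge
weights and $\lambda_2>0$. We call $\chi(H)$ the condition number of the graph.

\subsection{Algorithms and attainable rates}

In each slot $a=(i,k)$ with $k\ge0$, an \emph{algorithm} chooses a query point
$v_a$ and an estimate $\hat x_a$, and receives the answer
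$(f_i(v_a),\nabla f_i(v_a))$. Both points may be arbitrary measurable functions
of a shared random seed and of the answers in the slots $b\prec a$ with
$|b|\ge0$. Thus memory, computation, and message size are unlimited, and the
algorithm may be tailored to the network.

\begin{definition}[Attainable rate]
A rate $r\in(0,1)$ is \emph{attainable} on a network if there is a constant $C$
such that, in every dimension $d$, some algorithm satisfies
\[
\mathbb E\,\|\hat x_a-x^\star\|\le C\,R\,r^{|a|}
\]
for all slots with $|a|\ge0$ and all functions satisfying Assumption~\ref{as:f}.
\end{definition}

As usual, $C$ must not depend on $d$, since methods such as bisection can beat
gradient descent in low dimension. Averaging \eqref{eq:contraction} shows that
centralized gradient descent has rate $\rho$. The agents can simulate one
centralized step every $N$ iterations, so $\rho^{1/N}$ is always attainable.

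\section{Main Results}\label{sec:main}

Our algorithm uses one symmetric gossip matrix.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm}\\[2pt]
\textbf{Parameters:} stepsize $\alpha$, contraction factor $\rho$, and a
symmetric gossip matrix $W$.\\
\textbf{Initialization:} $x_i^{-1}=x_i^0=y_i^0=0$ for every agent $i$.\\
\textbf{For} $k=0,1,2,\dots$, each agent $i$ computes
\begin{align*}
z_i^k&=\textstyle\sum_j W_{ij}\,x_j^k &&\text{(communication)}\\
v_i^k&=(z_i^k-\rho^2x_i^{k-1})/(1-\rho^2) &&\text{(extrapolation)}\\
u_i^k&=v_i^k-\alpha\nabla f_i(v_i^k) &&\text{(gradient step)}\\
y_i^{k+1}&=\rho^2y_i^k+(1-\rho^2)\,u_i^k &&\text{(smoothing)}\\
x_i^{k+1}&=z_i^k+y_i^{k+1}-y_i^k &&\text{(tracking)}
\end{align*}
\textbf{Return} $v_i^k$ as the estimate of agent $i$ at iteration $k$.
\end{minipage}}
\end{center}

The state $y$ is a moving average of the local gradient steps, and $x$ tracks
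the network average of $y$ by dynamic average consensus \citep{ZM}. Smoothing
makes the tracked signal easier to follow, and the extrapolation removes the
lag that smoothing creates. If all agents hold the same function, the two
cancel and $v_i^k$ is the sequence of gradient descent.

\begin{theorem}[Convergence]\label{thm:alg}
Suppose Assumption~\ref{as:f} holds and $W$ is a symmetric gossip matrix with
$\|W-\Pi\|\le\rho$. Then for all $k\ge0$,
\[
\frac1n\sum_{i=1}^n\|v_i^k-x^\star\|^2\le\rho^{2k}
\Bigl(\|x^\star\|^2+\frac{\alpha^2}{1-\rho^2}\cdot
\frac1n\sum_{i=1}^n\|\nabla f_i(x^\star)\|^2\Bigr).
\]
\end{theorem}

The proof is in Appendix~\ref{app:alg}. The network affects neither the rate
nor the constant. Our main result, proved in Appendices~\ref{app:cert}
and~\ref{app:main}, says that when a graph carries no such matrix, no other
algorithm can take the place of ours.

\begin{theorem}[Main result]\label{thm:main}\leavevmode
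\begin{itemize}
\item[(a)] If the rate $\rho$ is attainable on a network satisfying
Assumption~\ref{as:H}, then $\sigma^\star(H^k)\le\rho$ for every $k$.
\item[(b)] On a fixed connected undirected graph $G$ with $m$ rounds per
iteration, the rate $\rho$ is attainable if and only if
$\sigma^\star(G^{[m]})\le\rho$. Equivalently, the minimum number of rounds per
gradient evaluation that permits the centralized rate is
\[
m^\star=\min\{m\ge1:\ \chi(G^{[m]})\le\kappa\}.
\]
\end{itemize}
\end{theorem}

Part (a) constrains every iteration separately. In particular, one iteration per
period without communication rules out the centralized rate, even if the agents
communicate over the complete graph in all the others.

For $m=1$, our algorithm has each agent broadcast one vector per iteration. For
$m>1$, applying a general matrix on $G^{[m]}$ may require relaying several
vectors. One vector per round suffices when $W$ is a polynomial in a one-hop
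matrix, such as the Chebyshev polynomial used by \citet{Scaman}.

Part (b) needs the graph to be both fixed and undirected.

\begin{proposition}\label{prop:counter}
Let $n=4$ and $\rho=3/5$. There is a fixed directed graph, and also a sequence of
undirected graphs of period two, for which $\sigma^\star(H^k)\le\rho$ for all $k$
but the rate $\rho$ is not attainable.
\end{proposition}

The next result covers these networks as well, and gives the best possible rate
when $\rho$ is out of reach.

\begin{theorem}[Optimal rate]\label{thm:sdp}
Under Assumption~\ref{as:H}, the attainable rates form an interval $[r^\star,1)$
with $r^\star\ge\rho$. A rate $r\in(0,1)$ is attainable if and only if there are
\begin{itemize}
\item diagonal matrices $P^k=P^{k+T}\succeq0$ of size $n$, not all zero, and
\item matrices $F^{k,t}=F^{k+T,t+T}\in\R^{n\times n}$ for $0<k-t<N$, with
$F^{k,t}_{ij}=0$ unless $(j,t)\prec(i,k)$,
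\end{itemize}
such that, for $s=0,\dots,T-1$ and all $e^s,\dots,e^{s+N-1}\in\R^n$,
\begin{equation}\label{eq:sdp}
\rho^2\sum_{k\le s+N}r^{-2k}
\Bigl\|\Pi e^s+\sum_{s<t<k}F^{k,t}(e^t-e^s)\Bigr\|_{P^k}^2
\le\sum_{k<s+N}r^{-2k}\,\bigl\|e^{\max\{k,s\}}\bigr\|_{P^k}^2 .
\end{equation}
Moreover, the rate $r^\star$ is attained by a deterministic linear algorithm.
\end{theorem}

The terms of \eqref{eq:sdp} with $k\le s$ form convergent geometric series. In
the variables $P^k$ and $P^kF^{k,t}$, a Schur complement turns \eqref{eq:sdp}
into $T$ linear matrix inequalities of size $2nN$. Hence $r^\star$ can be
computed by bisection. Since $r^\star$ is itself attainable, a failure of the
criterion in Theorem~\ref{thm:main} means that $r^\star>\rho$, so the loss is
exponential in the number of iterations. For symmetric graphs the loss can be
made explicit.

\begin{corollary}\label{cor:vt}
Let $G$ be a fixed, connected, undirected, vertex-transitive graph used for $m$
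rounds per iteration, and suppose $\sigma:=\sigma^\star(G^{[m]})>\rho$. Then
\[
r^\star\ge\sqrt{\frac{\rho\,\sigma}{1+\sigma-\rho}},
\]
with equality if the diameter of $G$ is at most $2m$.
\end{corollary}

We prove Proposition~\ref{prop:counter} in Appendix~\ref{app:main}, and
Theorem~\ref{thm:sdp} and Corollary~\ref{cor:vt} in Appendix~\ref{app:sdp}.

\section{Application: Standard Graphs}\label{sec:app}

If $G$ is edge-transitive, averaging an optimal symmetric gossip matrix over the
automorphisms makes all edge weights equal. Then $\chi(G)$ is the ratio
$\lambda_n/\lambda_2$ of the unweighted Laplacian. By Theorem~\ref{thm:main},
one round per gradient evaluation permits the centralized rate
\begin{itemize}
\item on a star with $n\ge3$ agents exactly when $\kappa\ge n$,
\item on a hypercube with $n$ agents exactly when $\kappa\ge\log_2n$, and
\item on a ring with an even number $n\ge4$ of agents exactly when
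$\kappa\ge1/\sin^2(\pi/n)$.
\end{itemize}
The following table compares the exact threshold on $\kappa$ with the thresholds
that follow from earlier guarantees for $m=1$. The condition for AugDGM forces
$\sigma<1/3$ and holds for none of these graphs.

\begin{center}
\begin{tabular}{l|ccc}
graph & \citet{VSL} & \citet{Xu} & exact threshold\\ \hline
$K_{p,p}$ with $p\ge2$ & 4.4 & 5.8 & 2\\
Petersen graph & 7.9 & 7.9 & 2.5\\
hypercube, $n=16$ & 49 & 13.9 & 4\\
star, $n=10$ & never & 38.0 & 10\\
ring, $n=12$ & never & 57.7 & 14.9
\end{tabular}
\end{center}

The first two graphs are vertex-transitive with diameter two, so we obtain their
optimal rates for every $\rho$. With $m=1$, these are
$\max\{\rho,\sqrt{\rho/(4-3\rho)}\}$ for $K_{p,p}$ and
$\max\{\rho,\sqrt{3\rho/(10-7\rho)}\}$ for the Petersen graph.

\section{Conclusion}\label{sec:conclusion}

On a fixed undirected graph, decentralization leaves the convergence rate
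unchanged exactly when the graph traversed in one iteration is at least as well
conditioned as the objective. Whenever any algorithm achieves this, a linear
algorithm with three states and one communicated variable does. For directed and
periodic networks, a semidefinite program gives the optimal rate. The algorithm
that we construct in that generality stores and relays its history, and we have
not determined how much memory and bandwidth it really needs.

\appendix

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

\noindent\textbf{Error system.}
Stack the variables of all agents, and let $W$ and $\Pi$ act on the agent index.
Define $\bar x_i=x_i-x^\star$, $\bar v_i=v_i-x^\star$, $\bar y_i=y_i-c_i$, and
$\bar u_i=u_i-c_i$. Then $\|\bar u^k\|\le\rho\|\bar v^k\|$ by
\eqref{eq:contraction}, and
\[
\gamma\bar v^{k+1}=W\bar x^{k+1}-\rho^2\bar x^k,\qquad
\bar y^{k+1}=\rho^2\bar y^k+\gamma\bar u^k,\qquad
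\Delta^k:=\bar y^{k+1}-\bar y^k=\bar x^{k+1}-W\bar x^k .
\]
The last equation and the initialization give $\Pi\bar x^k=\Pi\bar y^k$ for all
$k\ge0$.

\medskip\noindent\textbf{Lyapunov function.}
Let $Q(x):=\rho^2\|x\|^2-\|Wx\|^2$ and
\[
V^k:=\|\bar v^k\|^2+\gamma^{-1}\|\bar y^k\|^2+\gamma^{-2}Q(\bar x^k).
\]
We have $Q(x)=-\gamma\|\Pi x\|^2+Q((I-\Pi)x)$. The averages of $\bar x^k$ and
$\bar y^k$ therefore cancel, and
\begin{equation}\label{eq:V}
V^k=\|\bar v^k\|^2+\gamma^{-1}\|(I-\Pi)\bar y^k\|^2
+\gamma^{-2}Q\bigl((I-\Pi)\bar x^k\bigr)\ge\|\bar v^k\|^2,
\end{equation}
where the inequality uses $\|W-\Pi\|\le\rho$.

\medskip\noindent\textbf{Decrease.}
Expanding the squares gives
\begin{align*}
\gamma\bigl(\|\bar y^{k+1}\|^2-\rho^2\|\bar y^k\|^2\bigr)
&=\gamma^2\|\bar u^k\|^2-\rho^2\|\Delta^k\|^2,\\
\gamma^2\|\bar v^{k+1}\|^2+Q(\bar x^{k+1})-\rho^2Q(\bar x^k)
&=\rho^2\|\Delta^k\|^2 .
\end{align*}
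The first identity uses $\Delta^k=\gamma(\bar u^k-\bar y^k)$. The second uses
$\Delta^k=\bar x^{k+1}-W\bar x^k$ and the symmetry of $W$. Adding them and
dividing by $\gamma^2$, we obtain
\[
V^{k+1}-\rho^2V^k=\|\bar u^k\|^2-\rho^2\|\bar v^k\|^2\le0 .
\]

\noindent\textbf{Bound.}
It follows that $\|\bar v^k\|^2\le\rho^{2k}V^0$. By \eqref{eq:V},
$V^0=n\|x^\star\|^2+\gamma^{-1}\alpha^2\sum_i\|\nabla f_i(x^\star)\|^2$. \qed

\section{From arbitrary algorithms to linear filters}\label{app:cert}

We show that a rate is attainable exactly when a linear filter satisfies a
weighted small-gain inequality. The separation argument is modeled on proofs
that scaled small-gain conditions are necessary in robust control
\citep{MT,Shamma}. Hiding a hard instance by a random rotation is a standard
device in oracle complexity \citep{WS,CDHS}.

\medskip\noindent\textbf{Filters and certificates.}
A \emph{signal} $e$ assigns a value $e_a$ to every slot, including those with
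$|a|<0$, and $e^k$ collects its values at iteration $k$. A \emph{filter} is a
real array $F=(F_{ab})$ with absolutely summable rows such that
\[
F_{a+T,b+T}=F_{ab},\qquad F_{ab}=0\ \text{ unless }b\prec a,\qquad
\sum_{t<k}F^{k,t}=\Pi\ \text{ for all }k,
\]
where $F^{k,t}_{ij}:=F_{(i,k),(j,t)}$. An example is the \emph{trivial filter},
whose only nonzero blocks are $F^{k,k-N}=\Pi$.

A \emph{certificate} for $r\in(0,1)$ is a filter $F$ together with numbers
$p_a=p_{a+T}\ge0$, not all zero, such that the weights $w_a:=p_ar^{-2|a|}$
satisfy
\begin{equation}\label{eq:cert}
\rho^2\sum_aw_a(Fe)_a^2\le\sum_aw_ae_a^2
\end{equation}
for every finitely supported real signal $e$. Now let $e$ be a signal with
values in $\R^d$ that is constant in the remote past. Apply \eqref{eq:cert} to
each coordinate of its restriction to $-J\le|a|<k$, and let $J\to\infty$. By
Fatou's lemma,
\begin{equation}\label{eq:causal}
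\rho^2\sum_{|a|\le k}w_a\|(Fe)_a\|^2\le\sum_{|a|<k}w_a\|e_a\|^2
\qquad\text{for every }k.
\end{equation}
The right side is finite because the weights decay geometrically into the past.

\begin{lemma}\label{lem:upper}
If $r$ has a certificate, then a deterministic linear algorithm attains $r$.
\end{lemma}

\begin{proof}
Set $u_a=0$ for $|a|<0$. In slot $a=(i,k)$ with $k\ge0$, query $v_a=(Fu)_a$ and
set $u_a=v_a-\alpha\nabla f_i(v_a)$. Let $e_{(i,k)}:=u_{(i,k)}-c_i$ for all
$k\in\Z$. Since the blocks of $F$ sum to $\Pi$, we have $(Fe)_a=v_a-x^\star$.
Also $\|e_a\|\le R$ for $|a|<0$, and $\|e_a\|\le\rho\|v_a-x^\star\|$ for
$|a|\ge0$. The terms with $0\le|a|<k$ thus cancel in \eqref{eq:causal}, leaving
\[
\rho^2\sum_{|a|=k}p_a\,r^{-2k}\,\|v_a-x^\star\|^2\le R^2\sum_{|a|<0}w_a .
\]
Hence $\|v_b-x^\star\|=O(Rr^{|b|})$ whenever $p_b>0$. At iteration $k$, each
agent outputs $v_b$ for a slot $b$ with $p_b>0$ and $k-N-T<|b|\le k-N$, or
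outputs zero if this slot has $|b|<0$. Every agent can compute this point, and
its error is $O(Rr^k)$ uniformly in $d$.
\end{proof}

\noindent\textbf{Hard kernels.}
Let $\mathcal K_r$ be the cone of real positive semidefinite kernels
$K=(K_{ab})$ on the slots that satisfy $K_{a+T,b+T}=r^{2T}K_{ab}$. Let
$\mathcal F_a$ be the affine set of finitely supported rows $\phi=(\phi_b)$ that
vanish unless $b\prec a$ and have $\sum_t\phi_{(j,t)}=1/n$ for each $j$. Define
\[
\delta_a(K):=\inf_{\phi\in\mathcal F_a}\phi^\tp K\phi .
\]
This function is concave and positively homogeneous in $K$, and
$\delta_{a+T}=r^{2T}\delta_a$. We call $K$ \emph{hard} if
$K_{aa}<\rho^2\delta_a(K)$ for all $a$.

\begin{lemma}\label{lem:lower}
If $\mathcal K_r$ contains a hard kernel, then no rate below $r$ is attainable.
\end{lemma}

\begin{proof}
Fix a horizon $h\ge0$. We construct an instance on which the error at iteration
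$h$ is at least of order $r^h$.

\medskip\noindent\textbf{Vectors.}
Choose vectors $e_a$, $-N\le|a|\le h$, with Gram matrix $K$ in a
finite-dimensional Euclidean space $E$. Put $c_j:=-e_{(j,-N)}$ and
$x^\star:=\frac1n\sum_jc_j$. Then $R=\max_j\|c_j\|$ does not depend on $h$. For
$a=(i,k)$ with $0\le k\le h$, define
\[
u_a:=c_i+e_a,\qquad
S_a:=\operatorname{span}\{u_b:b\prec a,\ |b|\ge0\},\qquad
S_a^+:=S_a+\R u_a .
\]
By transitivity, $S_b^+\subseteq S_a$ whenever $b\prec a$. For
$x=\sum_b\phi_bu_b\in S_a$, we have
\[
x-x^\star=\sum_b\phi_be_b
+\sum_j\Bigl(\frac1n-\sum_{t\ge0}\phi_{(j,t)}\Bigr)e_{(j,-N)} .
\]
Since $(j,-N)\prec a$, the coefficients on the right form a row in
$\mathcal F_a$. Therefore $\dist(x^\star,S_a)^2\ge\delta_a>0$. Let $g_a$ be the
component of $e_a$ orthogonal to $S_a$. Then
\begin{equation}\label{eq:g}
g_a\perp S_a,\qquad c_i+g_a\in S_a^+,\qquad
\|g_a\|<\rho\,\dist(x^\star,S_a).
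\end{equation}

\noindent\textbf{Potentials.}
Let $\varepsilon>0$ be small. Since $\int_0^\varepsilon dt/t=\infty$, there is a
smooth nonincreasing function $\eta:[0,\infty)\to[0,1]$ that equals one on some
interval $[0,\tau_0]$ with $0<\tau_0<\varepsilon$, vanishes on
$[\varepsilon,\infty)$, and has $|t\eta'(t)|\le\varepsilon$. Set
$\tau:=\tau_0/\sqrt{h+1}$.

Fix an agent $i$, and abbreviate $S_k=S_{(i,k)}$ and $g_k=g_{(i,k)}$. Put
$S_{h+1}:=E$ and $g_{h+1}:=0$. The spaces $S_k$ increase with $k$. For $x\in E$,
let $x_\ell$ be its component in $S_{\ell+1}\cap S_\ell^\perp$, and define
\[
q_k(x):=\Bigl(\sum_{\ell=k}^h(\|x_\ell\|-\tau)_+^2\Bigr)^{1/2},\qquad
\psi_i(x):=\langle c_i,x\rangle
+\sum_{k=0}^h\eta(q_k(x))\,\langle g_k-g_{k+1},x\rangle .
\]
Each $q_k$ is $1$-Lipschitz, is $C^1$ where it is positive, and satisfies
$\dist(x,S_k)\le q_k(x)+\tau_0$. Hence $\psi_i$ is $C^1$. With
$\eta_k:=\eta(q_k(x))$ and $\eta_{-1}:=0$, summation by parts gives
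\[
\nabla\psi_i(x)-c_i=\sum_{k=0}^h(\eta_k-\eta_{k-1})\,g_k
+\sum_{k=0}^h\eta'(q_k)\,\langle g_k-g_{k+1},x\rangle\,\nabla q_k .
\]
The coefficients in the first sum are nonnegative, add up to at most one, and
vanish unless $q_k\le\varepsilon$. In the second sum, $g_k-g_{k+1}\perp S_k$,
and $\dist(x,S_k)\le2q_k$ wherever $\eta'(q_k)\ne0$. The second sum thus has
norm at most $2\varepsilon\Gamma$, where $\Gamma:=\sum_k\|g_k-g_{k+1}\|$.

If every $q_k(x)$ exceeds $\varepsilon$, then $\nabla\psi_i(x)=c_i$. Otherwise,
let $k$ maximize $\|g_k\|$ subject to $q_k(x)\le\varepsilon$. If $\varepsilon$
is small enough, the finitely many strict inequalities in \eqref{eq:g} give
\[
\|\nabla\psi_i(x)-c_i\|\le\|g_k\|+2\varepsilon\Gamma
\le\rho\bigl(\dist(x^\star,S_k)-2\varepsilon\bigr).
\]
Here $\dist(x,S_k)\le2\varepsilon$, so in both cases
\begin{equation}\label{eq:psi}
\|\nabla\psi_i(x)-c_i\|\le\rho\,\|x-x^\star\| .
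\end{equation}
We also take $\varepsilon\le\frac12\sqrt{\delta_a}$ for all $0\le|a|\le h$.

\medskip\noindent\textbf{Locality.}
Let $a=(i,k)$. On the open set where $\dist(x,S_a)<\tau$, we have $q_\ell(x)=0$
for $\ell\ge k$. For $\ell<k$, we have $q_\ell(x)=q_\ell(\pi_ax)$ there, where
$\pi_a$ is the projection onto $S_a$. On this set, $\psi_i$ therefore equals
\[
\psi_a(x):=\langle c_i+g_k,x\rangle
+\sum_{\ell<k}\eta(q_\ell(\pi_ax))\,\langle g_\ell-g_{\ell+1},x\rangle .
\]
By \eqref{eq:g}, the vectors $c_i+g_\ell$ with $\ell\le k$ lie in $S_a^+$, and
so do their differences. Thus $\psi_a(x)$ depends only on the projection of $x$
onto $S_a^+$.

\medskip\noindent\textbf{Objective functions.}
We have $\psi_i(0)=0$, and the formula for $\nabla\psi_i$ gives a constant $D$
with $\|\nabla\psi_i\|\le D$ for all $i$. Choose $M$ with $5D+R\le\rho(M-R)$.
Let $\theta:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,M]$ and to zero
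on $[2M,\infty)$, with $|\theta'|\le2/M$. For a linear isometry $U:E\to\R^d$,
define
\begin{equation}\label{eq:hard}
f_i(x):=\frac1\alpha\Bigl(\frac12\|x\|^2-\theta(\|x\|)\,\psi_i(U^\tp x)\Bigr).
\end{equation}
We claim that $\|x-\alpha\nabla f_i(x)-Uc_i\|\le\rho\|x-Ux^\star\|$. For
$\|x\|\le M$, this follows from \eqref{eq:psi}. For $\|x\|>M$, it follows from
$\|x-\alpha\nabla f_i(x)\|\le5D$ and the choice of $M$. Setting $x=Ux^\star$
gives $Uc_i=Ux^\star-\alpha\nabla f_i(Ux^\star)$. Averaging the claim over $i$
gives $\langle\nabla f(x),x-Ux^\star\rangle\ge0$ for all $x$, so $Ux^\star$
minimizes $f$. Hence Assumption~\ref{as:f} holds, and the instance has size $R$.

\medskip\noindent\textbf{Random rotation.}
Fix any algorithm and draw $U$ uniformly, independently of the seed. Consider a
modified run in which the answer in slot $a=(i,k)$ is computed from
\eqref{eq:hard} with $\psi_a$ in place of $\psi_i$. That answer is determined by
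$v_a$ and the restriction of $U$ to $S_a^+$. By induction, $v_a$ and $\hat x_a$
are determined by the seed and the restriction of $U$ to $S_a$. Conditionally on
these, $U$ maps $S_a^\perp$ by a uniformly random isometry into $(US_a)^\perp$.
So for $\xi\in\{v_a,\hat x_a\}$, Markov's inequality gives
\[
\Pr\bigl(\|\xi\|\le2M\text{ and }\dist(U^\tp\xi,S_a)\ge\tau\bigr)
\le\frac{4M^2\dim E}{\tau^2\,(d-\dim E)} .
\]
For sufficiently large $d$, chosen independently of the algorithm, with
probability at least $\frac12$ none of these events occurs for $0\le|a|\le h$.

In that case every modified answer is the true answer, by locality or because
$\theta$ vanishes, so the two runs coincide. An estimate of norm at most $2M$
then has error at least $\sqrt{\delta_a}-\tau\ge\frac12\sqrt{\delta_a}$. Any
other estimate has error at least $2M-R\ge R\ge\sqrt{\delta_a}$. Taking a slot
with $|a|=h$, we find a fixed $U$ for which
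\[
\mathbb E\,\|\hat x_a-Ux^\star\|\ge\tfrac14\sqrt{\delta_a}\ge c\,r^h .
\]
Neither $c>0$ nor $R$ depends on $h$, so no rate below $r$ is attainable.
\end{proof}

\begin{lemma}\label{lem:dual}
Let $r\in(0,1)$. If every rate in $(r,1)$ is attainable, then $r$ has a
certificate.
\end{lemma}

\begin{proof}
Fix $\tilde r\in(r,1)$ and $\varepsilon\in(0,1)$, and let $I_0$ be the set of
slots with $0\le|a|<T$.

\medskip\noindent\textbf{Separation.}
By Lemma~\ref{lem:lower}, $\mathcal K_{\tilde r}$ contains no hard kernel. The
convex cone
\[
\bigl\{z\in\R^{I_0}:\ \text{for some }K\in\mathcal K_{\tilde r},\
z_a\le\rho^2\delta_a(K)-K_{aa}\text{ for all }a\in I_0\bigr\}
\]
therefore misses the open positive orthant. A separating hyperplane gives
weights $w_a\ge0$, not all zero, with
$\sum_{a\in I_0}w_a(\rho^2\delta_a(K)-K_{aa})\le0$ for all
$K\in\mathcal K_{\tilde r}$. Write $w_a=p_a\tilde r^{-2|a|}$, normalize so that
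$\sum_{a\in I_0}p_a=1$, and extend $p$ periodically.

\medskip\noindent\textbf{Minimax.}
The kernels in $\mathcal K_{\tilde r}$ with
$\sum_{a\in I_0}\tilde r^{-2|a|}K_{aa}\le1$ form a convex set that is compact
under entrywise convergence. For rows $F_a\in\mathcal F_a$, $a\in I_0$, put
\[
\Phi(F,K):=\sum_{a\in I_0}w_a\bigl(\rho^2F_a^\tp KF_a-K_{aa}\bigr).
\]
This function is linear and continuous in $K$, and convex in $F$. By the minimax
theorem of \citet{Fan}, maximum and infimum can be exchanged for a function that
is concave and upper semicontinuous on a compact convex set in one variable and
convex in the other. Thus $\inf_F\max_K\Phi=\max_K\inf_F\Phi\le0$. Choose rows
with $\max_K\Phi\le\varepsilon$, and extend them periodically to a filter $F$.

For a finitely supported real signal $e$, the kernel
$K_{ab}=\sum_{s\in\Z}\tilde r^{-2sT}e_{a+sT}\,e_{b+sT}$ lies in
$\mathcal K_{\tilde r}$. Normalizing it and substituting into
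$\Phi\le\varepsilon$ gives
\begin{equation}\label{eq:approx}
\rho^2\sum_ap_a\tilde r^{-2|a|}(Fe)_a^2
\le\sum_a(p_a+\varepsilon)\,\tilde r^{-2|a|}e_a^2 .
\end{equation}

\noindent\textbf{Limit.}
Let $\tilde r\downarrow r$ and $\varepsilon\downarrow0$ along a sequence on
which $p$ converges. A unit impulse at $b$ in \eqref{eq:approx} gives
$\rho^2p_aF_{ab}^2\le2\tilde r^{2(|a|-|b|)}$. Each row whose limiting weight is
positive is thus eventually dominated by a fixed geometric sequence, so these
rows converge in $\ell^1$ along a subsequence. Use their limits, and take the
remaining rows from the trivial filter. The result is a filter, and Fatou's
lemma turns \eqref{eq:approx} into \eqref{eq:cert}.
\end{proof}

Any rate above an attainable rate is attainable. By Lemmas~\ref{lem:upper}
and~\ref{lem:dual}, a rate is therefore attainable if and only if it has a
certificate.

\section{Proofs of Theorem~\ref{thm:main} and
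Proposition~\ref{prop:counter}}\label{app:main}

\noindent\textbf{The weights are uniform.}
Let $(F,p)$ be a certificate for $r$. Put $A_j^s:=\sum_{t\le s}w_{(j,t)}$ and
$A^s:=\sum_jA_j^s>0$, so that $A^{s+T}=r^{-2T}A^s$. Applying \eqref{eq:causal}
to the constant signal $e^t=z\in\R^n$ gives
\begin{equation}\label{eq:const}
\rho^2A^s\Bigl(\frac1n\sum_jz_j\Bigr)^2\le\sum_jA_j^{s-1}z_j^2 .
\end{equation}
For $z=\1$, this reads $\rho^2A^s\le A^{s-1}$. Multiplying over one period
yields
\begin{equation}\label{eq:rrho}
r\ge\rho .
\end{equation}
Now suppose that $\rho$ is attainable, and take $r=\rho$. Then
$\rho^2A^s=A^{s-1}$ for every $s$, so $z=\1$ minimizes the right side of
\eqref{eq:const} minus the left side. Differentiating at $z=\1$ gives
$A_j^{s-1}=A^{s-1}/n$. Hence $A_j^s=A^0\rho^{-2s}/n$, and after rescaling we
have $w_a=\rho^{-2|a|}$ for all $a$.

\medskip\noindent\textbf{Consensus direction.}
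Let $\iota_s$ be the signal that equals $\1$ before iteration $s$ and zero from
then on. The signal $F\iota_s$ equals $\1$ at all iterations $k\le s$. These
iterations alone already give equality in \eqref{eq:causal}, so $F\iota_s$
vanishes afterwards. Thus $F\iota_s=\iota_{s+1}$. Subtracting consecutive
identities, we obtain
\begin{equation}\label{eq:rows}
F^{s+1,s}\1=\1,\qquad F^{k,s}\1=0\quad\text{for }k>s+1 .
\end{equation}
Let $W:=F^{s+1,s}$. Signals supported at iteration $s$ show that $\|W\|\le1$. A
contraction and its transpose have the same fixed vectors, so $W^\tp\1=\1$.
Therefore $W$ is a gossip matrix on $H^{s+1}$.

\medskip\noindent\textbf{Disagreement direction.}
For $z\perp\1$, define
\begin{equation}\label{eq:test}
e^t=-\gamma z\ \ (t<s),\qquad e^s=\rho^2z,\qquad e^t=0\ \ (t>s).
\end{equation}
Since $F$ annihilates the constant signal $-\gamma z$, we have
$(Fe)^{s+1}=W(e^s+\gamma z)=Wz$. Moreover,
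\[
\sum_t\rho^{-2t}\|e^t\|^2
=\rho^{-2s}\Bigl(\gamma^2\,\frac{\rho^2}{1-\rho^2}+\rho^4\Bigr)\|z\|^2
=\rho^{-2s}\rho^2\|z\|^2 .
\]
Then \eqref{eq:causal} with $k=s+1$ gives $\|Wz\|\le\rho\|z\|$. Hence
$\sigma^\star(H^{s+1})\le\rho$ for every $s$, which proves part (a).

\medskip\noindent\textbf{Undirected graphs.}
Part (a) gives necessity in (b). For sufficiency, run our algorithm with an
optimal symmetric gossip matrix on $G^{[m]}$. Since
$\sum_i\|c_i\|^2=n\|x^\star\|^2+\alpha^2\sum_i\|\nabla f_i(x^\star)\|^2$,
Theorem~\ref{thm:alg} gives $\|v_i^k-x^\star\|\le\sqrt{n/\gamma}\,R\rho^k$. The
formula for $m^\star$ follows from \eqref{eq:chi}. \qed

\medskip\noindent\textbf{Proof of Proposition~\ref{prop:counter}.}
For the directed example, let every $H^k$ be the support of
\[
W_0=\frac16\begin{bmatrix}3&3&0&0\\1&1&4&0\\1&1&1&3\\1&1&1&3\end{bmatrix}.
\]
The vectors $(1,-1,0,0)$, $(0,0,1,-1)$, and $(1,1,-1,-1)$ are eigenvectors of
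$W_0^\tp W_0$ with eigenvalues $0$, $\frac13$, and $\frac13$. The gap of $W_0$ is
thus $1/\sqrt3<3/5$. For the undirected example, let $H^k$ be the star centered
at agent $3$ for odd $k$ and at agent $2$ for even $k$. The Laplacian of each
star has $\lambda_4/\lambda_2=4$, so $\sigma^\star(H^k)\le3/5$.

In both networks, the slot $(4,0)$ precedes none of $(1,1)$, $(2,1)$, and
$(1,2)$, and the slot $(4,1)$ does not precede $(1,2)$. Suppose that $\rho=3/5$
is attainable, and use the signal \eqref{eq:test} with $s=0$ and
$z=(1,1,1,-3)$. The vector $(Fe)^1=Wz$ sums to zero and its first two entries
equal one, so $\|Wz\|^2\ge4$. By \eqref{eq:rows}, the first entry of
$(Fe)^2=F^{2,0}z+\gamma F^{2,1}z$ is $\gamma$. Then \eqref{eq:causal} with $k=2$
requires $4+\gamma^2/\rho^2\le12\rho^2$. The left side exceeds $5$ and the right
side is $4.32$, a contradiction. \qed

\section{Proofs of Theorem~\ref{thm:sdp} and
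Corollary~\ref{cor:vt}}\label{app:sdp}

Let $r^\star$ be the infimum of the attainable rates. By \eqref{eq:rrho}, we
have $r^\star\ge\rho$. By Lemmas~\ref{lem:dual} and~\ref{lem:upper}, a
deterministic linear algorithm attains $r^\star$. It remains to show that $r$
has a certificate exactly when \eqref{eq:sdp} is feasible, where
$P^k=\operatorname{diag}(p_{(1,k)},\dots,p_{(n,k)})$.

\medskip\noindent\textbf{Restriction.}
If $e^t=e^s$ for all $t\le s$, then
$(Fe)^k=\Pi e^s+\sum_{s<t<k}F^{k,t}(e^t-e^s)$. For such signals,
\eqref{eq:causal} with $k=s+N$ is \eqref{eq:sdp}.

\medskip\noindent\textbf{Extension.}
We use the theorem of \citet{Parrott} in the following form. Let $X_0\subseteq X$,
$Y_1$, and $Y_2$ be Hilbert spaces. Let $A:X_0\to Y_1\oplus Y_2$ and
$B:X\to Y_1$ be contractions, and suppose the first component of $A$ is the
restriction of $B$. Then $A$ extends to a contraction $X\to Y_1\oplus Y_2$ whose
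first component is $B$.

Write $\mathcal I(s,\ell)$ for inequality \eqref{eq:sdp} with $N$ replaced by
$\ell$. It states that a linear map between weighted spaces is a contraction;
when some weights vanish, we pass to the quotients by the vectors of norm zero.
Suppose that, for some $\ell\ge N$, the blocks with $k-t<\ell$ are defined and
$\mathcal I(s,\ell)$ holds for all $s\in\Z$. A solution of \eqref{eq:sdp}
provides this for $\ell=N$, by periodicity.

The map in $\mathcal I(s,\ell+1)$ involves one new block, $F^{s+\ell+1,s+1}$.
This block has no sparsity constraint because $\ell\ge N$. It multiplies
$e^{s+1}-e^s$ and affects only the last output. On the subspace
$X_0=\{e^{s+1}=e^s\}$, the map is a contraction by $\mathcal I(s+1,\ell)$. With
its last output deleted, it is a contraction by $\mathcal I(s,\ell)$. Parrott's
theorem gives a contraction that agrees with both. Its last output differs from
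the one obtained with a zero block by a linear map that vanishes on $X_0$, that
is, by a matrix times $e^{s+1}-e^s$. We take this matrix as the new block. Doing
so for $s$ in one period and repeating periodically establishes
$\mathcal I(s,\ell+1)$ for all $s$. By induction, all blocks are defined and
$\mathcal I(s,\ell)$ holds for all $s$ and all $\ell\ge N$.

For a finitely supported signal, take $s$ before its support and let
$\ell\to\infty$. This gives \eqref{eq:cert}. Impulses then give
$\rho^2w_aF_{ab}^2\le w_b$, so the rows with $p_a>0$ are absolutely summable.
Next, take $e^s=z$ and $e^t=0$ for $t>s$. The output at iteration $k$ is
$(\Pi-\sum_{s<t<k}F^{k,t})z$, while the right side of $\mathcal I(s,\ell)$ tends
to zero as $s\to-\infty$. The rows with $p_a>0$ therefore have the required
sums. Replacing the other rows by those of the trivial filter yields a
certificate. \qed

\medskip\noindent\textbf{Proof of Corollary~\ref{cor:vt}.}
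Here $T=1$. Let $r$ be attainable, so that $r>\rho$ by
Theorems~\ref{thm:main} and~\ref{thm:sdp}. The feasible set of \eqref{eq:sdp} is
convex in the variables $P$ and $PF^{k,t}$, and is invariant under the
automorphisms of $G$. After averaging over them and rescaling, we may assume
that $P=I$ and that all rows and columns of $B:=F^{2,1}$ have the same sum
$\beta$. By the definition of $\sigma$, we have
$\|B-\beta\Pi\|\ge|\beta|\sigma$.

In \eqref{eq:sdp} with $s=0$, take $e^0=y$, $e^1=y+z$, and all later inputs
zero. Keeping only the outputs with $k\le2$ gives
\begin{equation}\label{eq:two}
\frac{\rho^2\|\Pi y\|^2}{r^2(1-r^2)}+\frac{\rho^2}{r^4}\|\Pi y+Bz\|^2
\le\frac{\|y\|^2}{1-r^2}+\frac{\|y+z\|^2}{r^2}.
\end{equation}
This inequality splits into its parts on $\1^\perp$ and on the span of $\1$. On
$\1^\perp$, the minimum of the right side over $y$ is $\|z\|^2$, so that part is
equivalent to
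\begin{equation}\label{eq:dis}
\rho\,\|B-\beta\Pi\|\le r^2 .
\end{equation}
On the span of $\1$, write $y+\beta z=(1-\beta)y+\beta(y+z)$. By the
Cauchy--Schwarz inequality, that part is equivalent to
$(1-\beta)^2\frac{1-r^2}{r^2-\rho^2}+\beta^2\le\frac{r^2}{\rho^2}$. Clearing
denominators gives $\rho^2(1-\beta)^2\le(r^2-\rho^2\beta)^2$, or
\begin{equation}\label{eq:avg}
\frac{\rho-r^2}{\rho(1-\rho)}\le\beta\le\frac{\rho+r^2}{\rho(1+\rho)} .
\end{equation}
By \eqref{eq:dis}, we have $\beta\le r^2/(\rho\sigma)$. Combining this with
\eqref{eq:avg} gives $r^2\ge\rho\sigma/(1+\sigma-\rho)$.

If the diameter is at most $2m$, we can take $N=2$, and then \eqref{eq:two} is
all of \eqref{eq:sdp}. Let $W$ be an optimal gossip matrix on $G^{[m]}$, and set
$\beta=1/(1+\sigma-\rho)$, $B=\beta W$, and $r^2=\rho\sigma\beta$. Then
$\rho<r<1$, and equality holds in \eqref{eq:dis} and in the first inequality of
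\eqref{eq:avg}. The second inequality holds because $\beta<1$ and $r>\rho$.
Hence this rate is attainable. \qed

\end{document}
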